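# EXACT CROSS MOMENT BOUNDS BY SUCCESSIVE PARTITIONING, AND THE COMMUNICATION COMPLEXITY OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*First and cross moment bounds for a two-stage stochastic linear program are refined by repeatedly cutting the domain of the random right-hand side or that of the random costs. We give a randomized rule for choosing the cuts which, for rational data and a fixed first stage decision, closes the gap exactly under every distribution. If there are $d$ random variables, the data have binary length $\ell$, and $B$ optimal bases cover the domain, then the expected number of cells is at most $B\ell^{O(d)}$. A factor exponential in $d$ is unavoidable. For a rational recourse matrix with $n$ columns and length $\ell$, one tree with $\ell^{O(n)}$ leaves serves all first stage decisions. Consequently, two parties who know the matrix, and hold respectively a real right-hand side and a real cost vector, can solve the linear program by exchanging $O(n\log \ell)$ bits. General methods give $O(n^2)$.*

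**1. Introduction.** Moment bounds become a solution method for stochastic programs when they are combined with partitioning. The domain is cut, the bounds are recomputed conditionally on each part, and the process is repeated until they meet. Edirisinghe and Ziemba (1994) found the tight bounds based on first and cross moments when right-hand sides and costs are both random. They ended by asking how the partitions should be refined so that the work stays manageable. This paper gives a rule that closes the gap completely with a number of cells linear in the number of optimal bases.

The program under study is

$$Z^*:=\min_x\{c'x+E[\phi(x,\xi,\eta)]:\ Ax=b,\ x\ge 0\},\tag{1}$$

where

$$\phi(x,\xi,\eta):=\min_y\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge 0\}.\tag{2}$$

Until §4 the decision $x$ is fixed and is dropped from the notation. Write $r(\xi):=h(\xi)-T(\xi)x$. The assumptions are:

(A1) $W$ is a rational $(m\times n)$-matrix of rank $m$, with $1\le m<n$.

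(A2) $r$ and $q$ are affine maps with rational coefficients. The total binary length of $W$, $r$ and $q$ is $\ell$.

(A3) $(\xi,\eta)$ takes values in $\Xi\times\Theta$, where $\Xi\subset\Re^K$ and $\Theta\subset\Re^L$ are convex, $d:=K+L\ge1$, and (2) has a finite value throughout $\Xi\times\Theta$.

The joint distribution is arbitrary. Constants implied by $O(\cdot)$ are absolute, and logarithms are to base two.

The cross moment bounds require product domains. Accordingly, a *successive partition* is a finite binary tree with root $\Xi\times\Theta$ in which every internal node $U\times V$ is divided by a linear inequality in $\xi$ alone or in $\eta$ alone. Its nonempty leaves are the *cells*. It is *exact* if $\phi$ is bilinear on every cell, by which we mean affine in each argument. On such a cell the upper and lower bounds coincide (Edirisinghe and Ziemba 1994, Theorem 2.11).

Partitioning of this kind has been studied by Birge and Wallace (1986), Frauendorfer (1992) and Edirisinghe and Ziemba (1996). Maggioni and Spinelli (2027) survey the subject. Cuts parallel to the axes need not terminate, as the function $|\xi_1-\xi_2|$ shows.

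Exact decompositions are also known. By Walkup and Wets (1969), the domain is covered by the optimality regions of finitely many bases, say $B$ of them, and these regions are products. Optimality regions also underlie the aggregation methods of Song and Luedtke (2015) and Forcier and Leclère (2022), and the exact quantization of Forcier, Gaubert and Leclère (2024). In general, however, the regions cannot be obtained by successive cuts. A cut that separates two of them passes through others, and the fragments multiply.

To our knowledge, only general methods were available for bounding this fragmentation.

- Cutting along every facet of every region gives $(nB)^{O(d)}$ cells. Buchheim (2026) uses such an arrangement. Point location (Meiser 1993; Hopkins, Kane, Lovett and Mahajan 2020) does not improve the exponent.
- If the cuts may be arbitrary subsets of $\Xi$ or $\Theta$, the protocol of Aho, Ullman and Yannakakis (1983) turns $B$ disjoint product regions into a tree with $B^{O(\log B)}$ leaves.

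When the whole right-hand side and cost vector are parameters, both methods give $2^{O(n^2)}$. For general subdivisions a large loss is unavoidable. Hyperplane trees may need superlinear size already in three dimensions (Paterson and Yao 1990; for axis-parallel cuts of box subdivisions, Hershberger, Suri and Tóth 2005). The exponent in the second method is essentially sharp (Göös, Pitassi and Watson 2018; Ambainis, Kokainis and Kothari 2016).

We show that linear programs behave much better. In §2 we describe a rule for choosing cuts which needs neither the distribution nor a list of bases. In §3 we prove that it produces an exact partition with at most $B\ell^{O(d)}$ cells in expectation, and that a factor exponential in $d$ is necessary. In §4 we apply the result to (1)–(2) and deduce that linear programming, with right-hand side and costs held by different parties, has communication complexity $O(n\log\ell)$.

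Several ingredients have antecedents. Progress by halving an upper bound on one variable is due to Chubanov (2015), and dominant bases appear in Knuth (1985). Shortening large gaps between magnitudes goes back to Frank and Tardos (1987) and is related to the layers of Vavasis and Ye (1996). Randomly shifted grids are used as in Arora (1998).

*1.1. Optimal pairs and bilinear cells.* Let $W^\perp$ be a rational matrix, of length $\ell^{O(1)}$, whose rows are a basis of $\ker W$. A vector $s$ has the form $q(\eta)-W'\pi$ exactly when $W^\perp s=W^\perp q(\eta)$. An *optimal pair* at $(\xi,\eta)$ is therefore a solution of

$$Wy=r(\xi),\qquad W^\perp s=W^\perp q(\eta),\qquad y,s\ge0,\qquad y's=0.\tag{3}$$

The kernels of $W$ and $W^\perp$ are orthogonal, and (3) is symmetric in its two sides. Every construction below is described for $(W,y,\xi)$ and is used also for $(W^\perp,s,\eta)$.

A basis $\beta$ of $W$ determines a basic solution $y^\beta(\xi)$ and a vector of reduced costs $s^\beta(\eta)$. It is *optimal* at $(\xi,\eta)$ if both are nonnegative. Call $I\subset\{1,\dots,n\}$ a *certificate* for a set if every point of the set has an optimal pair with $y_j=0$ for $j\notin I$ and $s_j=0$ for $j\in I$.

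PROPOSITION 1.1. *On a set with certificate $I$,*

$$\phi(\xi,\eta)=q_I(\eta)'\,W_I^{+}\,r(\xi),\tag{4}$$

*where $W_I^+$ is the pseudoinverse of the submatrix of columns in $I$.*

PROOF. We have $q_I=W_I'\pi$ for an optimal dual solution $\pi$, and $r$ is in the range of $W_I$. Hence $q_I'W_I^+r=\pi'W_IW_I^+r=\pi'r$. □

Let $\mathcal F$ be the family of nonzero affine functions $\xi\mapsto\pm(W_\beta^{-1}r(\xi))_i$, over all bases $\beta$ and all $i\in\beta$. Cramer's rule provides a computable integer $\kappa\ge2$, with $\log\kappa\le\ell^{O(1)}$, for which the following statements and their dual counterparts hold:

(K1) Every nonzero entry of every $W_\beta^{-1}W$ has absolute value in $[1/\kappa,\kappa]$.

(K2) In a minimal linearly dependent subfamily of $\mathcal F$, each member is a combination of the others with coefficients of absolute value at most $\kappa$.

We fix the constants

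$$\begin{gathered}\delta:=\frac1{48n},\qquad g:=2\lceil\log(384n^2\kappa)\rceil,\qquad G:=(n+2)g,\qquad H:=G+4g+d,\\ D:=2(d+1)H,\qquad N:=(d+3)n^2(2D+1).\end{gathered}\tag{5}$$

The integers $g,G,H,D,N$ are at most $\ell^{O(1)}$, and

$$n\kappa\,2^{-g/2}\le\delta/8.\tag{6}$$

**2. A rule for successive partitioning.** The rule maintains upper bounds $Y$ and $S$ on the two vectors of an optimal pair. It cuts a node until the data are known accurately relative to these bounds, and complementarity then allows one bound to be halved. Since positive coordinates can be arbitrarily small, this alone would not terminate. The bounds are therefore imposed on a rescaled optimal pair whose nonzero coordinates lie in $[2^{-D},1]$.

*2.1. Halving a bound.* For $Y>0$, call a basis $\beta$ *$Y$-dominant* if

$$|(W_\beta^{-1}W)_{ij}|\,Y_j\le 2Y_i\qquad\text{for all } i\in\beta \text{ and all } j.\tag{7}$$

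If (7) fails, exchanging $i$ for $j$ more than doubles $|\det W_\beta|\prod_{i\in\beta}Y_i$. A dominant basis therefore exists and can be found in polynomial time. Given one, put

$$z_i(y):=(W_\beta^{-1}Wy)_i/Y_i,\qquad i\in\beta .$$

Similarly, $S>0$ and an $S$-dominant basis of $W^\perp$ define coordinates $z^\perp_i(s)$.

LEMMA 2.1. *Let $\mathcal Y$ be the set of $y$ with $0\le y\le Y$ for which each $z_i(y)$ lies in a prescribed closed interval of length at most $\delta$. Define $\mathcal S$ likewise, and let $i$ maximize $Y_iS_i$. Then at least one of the inequalities*

$$y_i\le Y_i/2,\qquad s_i\le S_i/2$$

*holds for all $(y,s)\in\mathcal Y\times\mathcal S$ with $y's=0$. A valid one can be found by linear programming.*

PROOF. We may assume that there are points $\hat y\in\mathcal Y$ and $\hat s\in\mathcal S$. Put $\mu:=Y_iS_i$ and $\nu:=\mu/16$.

For $y\in\mathcal Y$, let $e$ equal $W_\beta^{-1}W(y-\hat y)$ on $\beta$ and zero elsewhere. Then $|e|\le\delta Y$ and $y-\hat y-e\in\ker W$. For $s\in\mathcal S$ there is likewise $\bar e$ with $|\bar e|\le\delta S$ and $s-\hat s-\bar e\in\ker W^\perp$. Orthogonality of the kernels gives

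$$|(y-\hat y)'(s-\hat s)|\le(2\delta+\delta^2)\,Y'S\le3\delta n\mu=\nu .$$

Thus the affine function $\Gamma(y,s):=y'\hat s+\hat y's-\hat y'\hat s$ differs from $y's$ by at most $\nu$ on $\mathcal Y\times\mathcal S$. In particular, the polytope

$$\mathcal P:=\{(y,s)\in\mathcal Y\times\mathcal S:\ \Gamma(y,s)\le\nu\}$$

contains all the complementary pairs. Since $\Gamma$ is separable, any two points $(y,s)$ and $(\bar y,\bar s)$ of $\mathcal P$ satisfy

$$y'\bar s+\bar y's\le\Gamma(y,\bar s)+\Gamma(\bar y,s)+2\nu=\Gamma(y,s)+\Gamma(\bar y,\bar s)+2\nu\le\mu/4 .$$

So $y_i>Y_i/2$ and $\bar s_i>S_i/2$ cannot both occur. Maximizing $y_i$ over $\mathcal P$ identifies a valid inequality. □

*2.2. Compressing the scales.* Each node $U\times V$ carries a list, possibly empty, of *witnesses* $w_1,\dots,w_k\in\mathcal F$. They are positive on $U$ and satisfy $w_j\ge2^gw_{j+1}$ there. In addition, each *link*

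$$e_j:=\min\{H,\lfloor\log(w_j/w_{j+1})\rfloor\}$$

is constant on $U$.

A nonempty node has at most $K+1$ witnesses. Otherwise some of them would form a minimal dependent family. By (K2), its largest member $w$ would satisfy $w\le\kappa2^{1-g}w<w$. The dual side has its own list, of at most $L+1$ witnesses.

Break the list into groups at the links equal to $H$. For the $a$th group, with largest witness $w$, put

$$\lambda_a:=2^{2g}w,\qquad p_a:=4g+\sum(e_j+1),$$

where the sum runs over the links inside the group. The *window* of the group at $\xi\in U$ is the interval

$$J_a(\xi):=[\log\lambda_a(\xi)-p_a,\ \log\lambda_a(\xi)].$$

The logarithm of each witness of the group lies in this window, at distance at least $2g$ from both ends. The lower end is at most $2g+d$ below the logarithm of the smallest witness. Consecutive windows are therefore at least $H-4g-d=G$ apart.

Define also the *images* $\tilde J_a:=[t_a-p_a,t_a]$, where $t_1:=-G$ and $t_{a+1}:=t_a-p_a-G$. These do not depend on $\xi$. There are at most $d+1$ of them, and $\sum p_a\le4g(d+1)+dH$. Hence they lie in $[-D+G,-G]$.

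Now fix $\xi\in U$ and $y\ge0$. Take the union of the windows and the points $\log y_j$ with $y_j>0$, and fill every gap of length less than $g$. The result is a family of compact intervals, called *blocks*, at mutual distances at least $g$. Between two consecutive windows there were at most $n+1$ gaps, of total length at least $G>(n+1)g$. So no block contains two windows.

LEMMA 2.2. *The blocks can be translated into $[-D,0]$ so that their order is preserved, their mutual distances remain at least $g$, and each $J_a(\xi)$ is carried onto $\tilde J_a$.*

PROOF. Shorten every unfilled gap to length $g$. Consecutive windows are then at most $(n+1)g$ apart. Lengthen one unfilled gap between them to make their distance exactly $G$, and move the first window onto $\tilde J_1$. The points above the first window or below the last are within $ng<G$ of it. If there is no window, all the points fit into $[-G,0]$. □

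Fix such a translation for each $\xi$ and $y$. The *compression* $\tilde y$ is defined by letting $\log\tilde y_j$ be the translate of $\log y_j$, with $\tilde y_j:=0$ when $y_j=0$. Thus $\tilde y$ has the same support as $y$, and its nonzero coordinates lie in $[2^{-D},1]$.

The rule never computes $\tilde y$. It needs only the numbers $z_i(\tilde y)$, and these can be estimated by linear inequalities in $\xi$.

LEMMA 2.3. *Let $\xi\in U$, $y\ge0$, $Wy=r(\xi)$ and $\tilde y\le Y$. Let $\beta$ be $Y$-dominant, $i\in\beta$ and $Y_i=2^t$. Put $\alpha_j:=(W_\beta^{-1}W)_{ij}$ and*

$$f(\xi):=(W_\beta^{-1}r(\xi))_i=\sum_j\alpha_jy_j .$$

(i) *Suppose that $t\in\tilde J_a$, and put $\sigma:=2^{t-t_a}\lambda_a$. Then*

$$|z_i(\tilde y)-f(\xi)/\sigma(\xi)|\le\delta/8,\qquad\text{and}\qquad|\alpha_j|\,y_j\le2\sigma(\xi)\ \text{ for all } j.$$

(ii) *Suppose that $t$ lies in no image. Let $\lambda:=\lambda_a$ for the highest image $\tilde J_a$ below $t$, or $\lambda:=0$ if there is none.*

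- *If $|f(\xi)|\le2^{-g}\lambda(\xi)$, then $|z_i(\tilde y)|\le\delta/4$.*
- *Otherwise $|f(\xi)|$ is at least $2^g$ times every witness whose image lies below $t$, and at most $2^{-g}$ times every witness whose image lies above $t$.*

PROOF. Call $j$ *active* if $\alpha_jy_j\ne0$. By (7) and (K1), an active index satisfies

$$\tilde y_j\le Y_j\le2\kappa2^t<2^{t+g/2}.\tag{8}$$

At most one translated block is at distance less than $g/2$ from $t$. If there is none, every active $j$ has $\tilde y_j\le2^{t-g/2}$, and (6) gives $|z_i(\tilde y)|\le\delta/8$.

Suppose there is such a block $C$, translated by $\log M$. For $\log y_j\in C$ we have $\tilde y_j=My_j$. Higher blocks are translated above $t+g/2$, so by (8) every other active index belongs to a lower block. Such a block is at least $g$ below $C$ both before and after translation. For these indices, both $\tilde y_j$ and $My_j$ are therefore at most $2^{t-g/2}$. Hence

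$$|z_i(\tilde y)-Mf(\xi)/2^t|\le n\kappa2^{-g/2}\le\delta/8.\tag{9}$$

In case (i), $C$ exists and contains $J_a(\xi)$, so $M=2^t/\sigma(\xi)$. The first claim is (9). For an index in $C$, (7) gives $|\alpha_j|y_j/\sigma=|\alpha_j|\tilde y_j/2^t\le2$. For any other active index this ratio is at most $\kappa2^{-g/2}$.

In case (ii), suppose first that $|f|\le2^{-g}\lambda$. We may assume that $C$ exists. If $\lambda\neq0$, its window belongs to $C$ or to a lower block, and in either case $M\lambda\le2^t$. So (9) gives $|z_i(\tilde y)|\le\delta/8+2^{-g}\le\delta/4$.

Suppose next that $|f|>2^{-g}\lambda$. The witnesses with images below $t$ are at most $2^{-2g}\lambda$, which proves the first comparison. For the second, take the lowest image above $t$, and let $u$ be the lower end of the corresponding window. By (8), an active index belongs to the block of this window or to a lower block, and in either case $y_j\le2^{u+g/2}$. Thus $|f|\le n\kappa2^{u+g/2}\le2^{u+g}$. The witnesses with images above $t$ are at least $2^{u+2g}$. □

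*2.3. The procedure.* Start at $\Xi\times\Theta$ with no witnesses. Every nonempty part created by a cut is processed separately, and inherits the current state. The procedure works in *phases*. A phase begins with $Y=S=(1,\dots,1)$ and repeats the following *round*.

(R1) If $Y_iS_i<2^{-2D}$ for all $i$, stop: the node is a cell. Otherwise compute a $Y$-dominant basis $\beta$ of $W$ and an $S$-dominant basis of $W^\perp$.

(R2) For each $i\in\beta$ in turn, perform one *step*, in the notation of Lemma 2.3.

- *Reading*, in case (i). Draw $v$ uniformly from $\{0,\dots,N-1\}$, independently of all other draws. Divide $U$ according to which of the intervals
$$\Big[\big(k+\tfrac vN\big)\tfrac\delta2,\ \big(k+1+\tfrac vN\big)\tfrac\delta2\Big),\qquad k\in\mathbb Z,$$
contains $f/\sigma$. Prescribe for $z_i$ the closure of that interval, widened by $\delta/4$ at each end.
- *Test*, in case (ii). Divide $U$ according to whether $f<-2^{-g}\lambda$, $|f|\le2^{-g}\lambda$, or $f>2^{-g}\lambda$. On the middle part, prescribe $[-\delta/4,\delta/4]$ for $z_i$. On an outer part, insert the positive one of $\pm f$ into the list of witnesses. Divide that part further according to the values of the at most two new links, and begin a new phase.

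(R3) Perform the corresponding steps on the dual side, dividing $V$.

(R4) Apply Lemma 2.1 to the prescribed intervals, and halve $Y_i$ or $S_i$ accordingly.

Since $\sigma$ and the witnesses are positive affine functions, all divisions are made by hyperplanes in $\xi$ alone or in $\eta$ alone.

THEOREM 2.4. *Under (A1)–(A3), for every outcome of the random draws, the procedure yields an exact successive partition with a certificate for each cell. Each path has at most $N$ steps and $\ell^{O(1)}$ cuts. Each cut is computed in time $\ell^{O(1)}$, apart from checking which parts are empty.*

PROOF. We claim that throughout a phase,

$$\tilde y\le Y\quad\text{and}\quad\tilde s\le S\quad\text{for every optimal pair at every point of the current node.}\tag{10}$$

This is true when the phase begins, by Lemma 2.2. Suppose it holds at the start of a round.

If a test produces a witness, Lemma 2.3(ii) locates it in the list and shows that it is separated from its neighbours by factors of at least $2^g$. The new list is thus admissible, and a new phase begins.

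Otherwise Lemma 2.3 shows that all $z_i(\tilde y)$ and $z_i^\perp(\tilde s)$ lie in the prescribed intervals. Compression preserves supports, so $\tilde y'\tilde s=0$. Lemma 2.1 applies to $(\tilde y,\tilde s)$, and (10) survives (R4).

A path has at most $d+2$ witnesses, and hence at most $d+3$ phases. In one phase, each index is selected in (R4) at most $2D+1$ times. A round has $n$ steps. This gives at most $N$ steps in all.

By Lemma 2.3(i), a reading has $|f/\sigma|\le2n$, so it needs $O(n^2)$ cuts. A test needs $O(H)$ cuts. All the numbers involved have length $\ell^{O(1)}$, which gives the claim about time.

At termination let $I:=\{j:Y_j\ge2^{-D}\}$. For $j\in I$ we have $S_j<2^{-D}$. Nonzero compressed coordinates are at least $2^{-D}$, so (10) gives $y_j=0$ for $j\notin I$ and $s_j=0$ for $j\in I$. Thus $I$ is a certificate, and Proposition 1.1 gives exactness. □

**3. The number of cells.** A path may have $N$ steps, each with many outcomes, so Theorem 2.4 alone gives a poor count. The saving comes from the fact that every reading is stable under small *relative* changes of the optimal solution. A single coarse description of that solution therefore predicts the whole path.

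THEOREM 3.1. *Assume (A1)–(A3). Let $\Omega_0\subset\Xi\times\Theta$, and suppose that there are $B$ bases, at least one of which is optimal at each point of $\Omega_0$. Then the expected number of cells meeting $\Omega_0$ is at most*

$$B\,\ell^{O(d)} .\tag{11}$$

*In particular, if $B$ bases cover $\Xi\times\Theta$, there is an exact successive partition with at most $B\ell^{O(d)}$ cells.*

PROOF. Put $\epsilon:=\delta/(14nN)$ and $\Lambda:=2^D\kappa/\epsilon$. Both $1/\epsilon$ and $\log\Lambda$ are at most $\ell^{O(1)}$. Fix one of the $B$ bases, say $\gamma$, and write $y(\xi):=y^\gamma(\xi)$.

*Types and tags.* The *type* of $\xi$ is the list of signs of the affine functions

$$y_i(\xi)-(1+\epsilon)^uy_j(\xi),\qquad1\le i,j\le n,\quad u\in\mathbb Z,\quad|u|\le1+\lceil\log_{1+\epsilon}\Lambda^2\rceil .$$

There are $R\le\ell^{O(1)}$ such functions. An arrangement of $R$ hyperplanes in $\Re^K$ has at most $(2R+1)^K$ faces, so there are at most that many types.

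The *tag* of $\xi$ for a witness $w$ is defined as follows. If some ratio $y_j(\xi)/w(\xi)$ lies in $[1/\Lambda,\Lambda]$, take the least such index $j_0$. The tag is then the pair

$$\big(j_0,\ \lfloor\log_{1+\epsilon}(y_{j_0}(\xi)/w(\xi))\rfloor\big).$$

Otherwise the tag is empty. There are $\ell^{O(1)}$ possible tags. Types and tags of $\eta$ are defined in the same way from $s^\gamma(\eta)$.

*Stability of a reading.* Consider a reading of $f/\sigma$, and let $w$ be the largest witness of the window used. Then $\sigma/w$ is a constant in $[2^{-D},2^D]$.

Take two points of the current node at which $\gamma$ is optimal. Suppose their components $\xi$ and $\bar\xi$ have the same type and the same tag for $w$. We claim that

$$\Big|\frac{f(\xi)}{\sigma(\xi)}-\frac{f(\bar\xi)}{\sigma(\bar\xi)}\Big|\le6n\epsilon<\frac{\delta}{2N}.\tag{12}$$

Put $\tau_j:=|\alpha_j|y_j/\sigma$. By (10) and Lemma 2.3(i), $0\le\tau_j\le2$ at both points. It suffices to show that each $\tau_j$ changes by at most $6\epsilon$. This is clear if both values are at most $\epsilon$.

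Suppose then that $\tau_j(\xi)>\epsilon$. By (K1), $y_j(\xi)/w(\xi)\in[1/\Lambda,\Lambda]$. So the common tag is nonempty, with some index $j_0$, and

$$y_j(\xi)/y_{j_0}(\xi)\in[\Lambda^{-2},\Lambda^2].$$

The common type determines $y_j/y_{j_0}$ within a factor $1+\epsilon$, and the common tag does the same for $y_{j_0}/w$. Hence the two values of $\tau_j$ agree within a factor $(1+\epsilon)^2$, and differ by at most $6\epsilon$. This proves (12). The same argument applies to dual readings.

*Records.* A *record* consists of one of the $B$ bases $\gamma$, a type for $\xi$, a type for $\eta$, and a list of at most $d+2$ *events*. An event describes the creation of a witness by giving:

- the number of the step at which it is created;
- its sign and its new links;
- a tag.

There are $\ell^{O(1)}$ possible events, so the number of records is at most $B\ell^{O(d)}$.

Fix a record. Call a node reached after $k$ steps *consistent* with it if two conditions hold.

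(a) The witnesses on its path were created at exactly the steps up to $k$ named in the record, with the recorded signs and links.

(b) The node contains a point at which $\gamma$ is optimal, and which has the recorded types and the recorded tags for these witnesses.

A cell reached in fewer than $N$ steps is regarded as its own only child. The parent of a consistent node is consistent. Every cell meeting $\Omega_0$ is consistent, after $N$ steps, with some record: use the basis, types and tags of one of its points in $\Omega_0$.

*Counting consistent nodes.* At a test, (a) determines the outcome, so there is at most one consistent child.

At a reading, consider the values of $f/\sigma$ at the points described in (b). By (12), they lie in an interval of length less than $\delta/(2N)$, which is determined before $v$ is drawn. This interval contains at most one multiple of $\delta/(2N)$, and each such multiple is a grid point for exactly one value of $v$. So there are two consistent children with probability at most $1/N$, and at most one otherwise.

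Each step therefore multiplies the expected number of consistent nodes by at most $1+1/N$. After $N$ steps this expectation is less than $3$. Summing over the records proves (11). □

The procedure does not depend on $\Omega_0$. Thus the same rule satisfies (11) for the support of every distribution, with $B$ counting only the bases needed on that support.

*3.1. A lower bound.* A factor exponential in $d$ cannot be removed from (11), even when the costs are deterministic. The example uses the maximum function, for which Grigoriev, Karpinski and Yao (1998) proved exponential lower bounds on decision trees. For hyperplanes there is a short direct argument.

PROPOSITION 3.2. *For $k\ge2$ and $t\ge1$, the function*

$$\phi(\xi)=\max_{1\le i\le k}\xi_i+\max_{1\le j\le t}(2j\xi_0-j^2),\qquad\xi\in[1,t]\times[1,3]^k,$$

*is the value of a program (2) with $d=k+1$ whose domain is covered by $B=kt$ bases. Every exact successive partition for it has at least $t\,2^{k-1}=B\,2^{d-2}/(d-1)$ cells.*

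PROOF. Represent each maximum by one variable and by a slack for each of its terms. A choice of one maximizing term in each gives an optimal basis.

We use the following fact. Suppose a tree of hyperplanes through the origin divides $\Re^p$ into cones, and the closure of no full-dimensional cone contains a line. Then there are at least $2^p$ full-dimensional cones.

To see this for $p\ge1$, take the first nontrivial cut. On either side of it, the subtree induces a tree on the cutting hyperplane. The full-dimensional cones of that tree are faces of distinct cones on that side, so they contain no line. By induction each side has at least $2^{p-1}$ cones.

Now consider an exact partition. Both maxima are convex, so both are affine on each cell. In particular, no cell meets two of the slices $\{\xi_0=j,\ \xi_k=2\}$, $j=1,\dots,t$. Each slice has dimension $k-1$. Within it, the regions on which the first maximum is affine are pointed cones with apex $(2,\dots,2)$. Restrict the tree to a small neighbourhood of this apex in the slice. The fact above gives $2^{k-1}$ cells for each slice. □

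**4. Application to stochastic programming.** Suppose now that $\Xi$ and $\Theta$ are polytopes. At any stage of the procedure, apply the bounds of Edirisinghe and Ziemba (1994) on the closure of each current part, using its conditional first and cross moments. Add the results, weighted by the probabilities of the parts, and denote the sums by $\phi_L$ and $\phi_U$.

These are the infimum and supremum of $E\phi$ over distributions having the given moments on each part. They therefore improve monotonically as the procedure advances.

THEOREM 4.1. *Assume (A1)–(A3), with $\Xi$ and $\Theta$ polytopes. When the procedure stops, every distribution on $\Xi\times\Theta$ satisfies*

$$\phi_L=E\phi=\phi_U=\sum_{C}E\big[\mathbf 1_C\;q_{I(C)}(\eta)'\,W_{I(C)}^+\,r(\xi)\big],\tag{13}$$

*where $C$ runs over the cells and $I(C)$ is the certificate of $C$. If $B$ bases cover the support, the expected number of cells of positive probability is at most $B\ell^{O(d)}$.*

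PROOF. By continuity of $\phi$, formula (4) holds on the closure of each cell. Its expectation there is determined by the first and cross moments. The count is Theorem 3.1. □

The decision $x$ has been fixed so far. The next result removes this restriction, and also the rationality of all data other than $W$.

THEOREM 4.2. *Let $W$ satisfy (A1) and have binary length $\ell_W$. Consider all real right-hand sides $r$ and cost vectors $q$ for which the linear program has a finite value. They admit a successive partition with $\ell_W^{O(n)}$ cells, each having a certificate.*

*Consequently, for any real affine $h,T,q$ and any $x$ for which (A3) holds, the substitution $r=h(\xi)-T(\xi)x$, $q=q(\eta)$ in this one tree gives an exact successive partition with at most $\ell_W^{O(n)}$ cells.*

PROOF. Take $r$ and $q$ themselves as the parameters, with

$$\Xi=\{Wy:y\ge0\},\qquad\Theta=\{W'\pi+s:\pi\in\Re^m,\ s\ge0\}.$$

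Then $d<2n$, $B\le2^n$ and $\ell\le\ell_W^{O(1)}$, so Theorem 3.1 applies. Affine substitution preserves hyperplane cuts and certificates. □

A successive partition can be read as a conversation between a party who knows $\xi$ and a party who knows $\eta$. Say that they *solve* the linear program if they agree on a certificate $I$ for their joint input. Each can then finish alone. Any feasible $y$ supported on $I$ is optimal, and so is any dual feasible solution whose slack vanishes on $I$.

THEOREM 4.3. *Assume (A1)–(A3), and let $B$ bases cover $\Xi\times\Theta$. Two parties who know $W$ and the maps $r,q$, and who hold real vectors $\xi$ and $\eta$, can solve (2) by a deterministic protocol with*

$$O(\log B+d\log\ell)$$

*bits in the worst case. If they know only $W$ in advance, and hold arbitrary real $r$ and $q$ for which the value is finite, then $O(n\log\ell_W)$ bits suffice.*

PROOF. Fix a tree from Theorem 3.1 or Theorem 4.2, and balance it by the standard argument (Kushilevitz and Nisan 1997, Lemma 2.8). Choose a node having between one third and two thirds of the leaves below it. The node is a product set, so one bit from each party decides whether the input belongs to it. Continue in its subtree if so, and otherwise in the tree with that subtree deleted. The number of bits is at most a constant times the logarithm of the number of leaves. □

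The following example shows that the last bound is optimal up to its logarithm. It also shows that alternating between the two domains is essential.

EXAMPLE 4.4. Consider the continuous knapsack problem

$$\phi(\xi,\eta)=\min\Big\{-\sum_{i=1}^k\eta_iy_i:\ 0\le y_i\le\xi_i,\ \ \sum_{i=1}^k y_i\le1\Big\},\qquad\Xi=[0,2]^k,\quad\Theta=[-1,1]^k .$$

In standard form $n=2k+1$. Theorems 4.2 and 4.3 give $2^{O(k\log k)}$ cells and $O(k\log k)$ bits.

Take $\xi_i=1/(2k)$ for all $i$. For $\eta\in\{-1,1\}^k$, a certificate contains the index of $y_i$ exactly when $\eta_i=1$. Hence at least $2^k$ cells and $k$ bits are needed.

Now suppose that all cuts in $\xi$ are made before any cut in $\eta$. This includes every grid formed from separate partitions of $\Xi$ and $\Theta$. If $\eta$ is the indicator vector of a set $E$, then

$$\phi=-\min\Big\{1,\ \sum_{i\in E}\xi_i\Big\}.$$

So two points strictly separated by one of the hyperplanes $\sum_{i\in E}\xi_i=1$ cannot lie in the same part of $\Xi$.

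Every nonconstant monotone threshold function of $k$ variables is represented by a region of this arrangement. There are at least $2^{k(k-1)/2}$ threshold functions (Yajima and Ibaraki 1965), and each becomes monotone after complementing some variables. Such a partition therefore needs at least $2^{k(k-3)/2}-2$ cells.

**5. Concluding remarks.** For rational data, the restriction to successive cuts costs at most a factor $\ell^{O(d)}$ over the basis decomposition, however many bases there are. In fixed dimension, Theorems 2.4 and 3.1 give every multiparametric program (2) a search tree of size $B\ell^{O(1)}$ and depth $\ell^{O(1)}$. Such trees are also of interest in explicit control (Tøndel, Johansen and Bemporad 2003).

The results count cells and bits, and they do not give a polynomial algorithm for (1). The number $B$ may be exponential, the conditional moments must be supplied, and evaluating the expected recourse is #P-hard in general (Hanasusanto, Kuhn and Wiesemann 2016). The cells in Theorem 4.2 move with $x$. We also make no claim that the balanced protocol of Theorem 4.3 is computationally efficient.

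Two questions remain open. The first is whether the dependence on the binary length can be removed, so that arbitrary real matrices are covered. The second is whether the communication bound can be made nearly linear in the number of rows $m$ when $n$ is much larger.
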